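\documentclass[oneside,reqno]{amsart}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{algorithm}[thm]{Algorithm}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\bspan}{\operatorname{span}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title[Rates for the supporting hyperplane acceleration]{Sharp rates for the acceleration of alternating projections by supporting hyperplanes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pang proposed to accelerate alternating projections onto $k$ affine subspaces by storing the hyperplanes that the projections expose and projecting onto their intersection. We determine how much this gains, in terms of the regularity constant $\kappa$ of the subspaces. If no hyperplane is discarded, then $O(\kappa)$ passes halve the error, for every $k$ and every order of the projections. This is optimal for cyclic orders, where plain alternating projections can need of order $k\kappa^2$ passes. If only the last $q$ hyperplanes are kept, then $O(\kappa^2/q+\kappa^{4/3})$ iterations suffice for Pang's second algorithm on two subspaces, and for a fixed number of subspaces in random order. These bounds hold for any initial content of the memory, and in this generality the exponent $4/3$ is sharp. For four subspaces in cyclic order, an arbitrarily long window of recent hyperplanes may give no acceleration at all.
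\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Consider closed affine subspaces $M_1,\dots,M_k$ of a real Hilbert space $X$ whose intersection $M$ is nonempty. We want to compute the projection $P_Mx_0$ of a point $x_0$, using only the projections $P_{M_l}$. The difficulty of this problem is measured by a constant $\kappa\geq1$ such that
\begin{equation}\label{eq:reg}
d(x,M)\leq\kappa\max_{1\leq l\leq k}d(x,M_l)\quad\text{for all }x\in X.
\end{equation}
Such a constant always exists in finite dimensions. The basic facts on the method of alternating projections (MAP) are as follows.

\begin{thm}
(Convergence of the MAP \cite{vN50,Hal62,BB96}) The sequence $(P_{M_k}\cdots P_{M_1})^nx_0$ tends to $P_Mx_0$ in norm. The convergence is linear if \eqref{eq:reg} holds.
\end{thm}

In the worst case the MAP needs of order $k\kappa^2$ passes through the subspaces to halve the error (Remark \ref{rem:MAP}). Line searches that speed it up were studied in \cite{GPR67,GK89,BDHP03}. Pang \cite{Pan14} observed that every projection exposes a hyperplane containing $M$, and proposed two algorithms that project onto an intersection of such hyperplanes. He proved strong convergence under additional conditions. His experiments keep the last $q$ hyperplanes and show large gains, but \cite{Pan14} contains no rate of convergence. We ask whether the hyperplanes lower the power of $\kappa$, and how the answer depends on which of them are kept.

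The usual ways to lower this power rely on symmetry or on momentum. Conjugate gradients (CG) apply to two subspaces, and to a symmetrized or averaged pass through $k$ subspaces \cite{BE79,KJA10}. The standard CG estimate then gives $O(\sqrt k\,\kappa)$ passes. Rieger's generalized Gearhart--Koshy method \cite{Rie23} is close in spirit to Pang's, but gains one search direction per pass. Hegland and Rieger \cite{HR23} showed that it is a Krylov method, and obtained the CG rate when the pass is symmetric. For random orders, Nesterov's momentum gives accelerated rates if certain spectral constants are supplied \cite{LW16,GHRS18}. Linear convergence of truncated and randomized relatives of Pang's algorithms is proved in \cite{ZHSX23,WSHX26}.

For general $k$, Pang's algorithms are not Krylov methods for a fixed operator. With full memory they are instances of CG with a preconditioner that changes at every step, and such methods can in general be as slow as steepest descent \cite{KL07}. Windows for the minimization of a single smooth convex function were recently analyzed in \cite{KDG26}. Those windows contain the previous steps as well as the gradients, so they reproduce CG on quadratics. Pang's window does not.

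\subsection{Contributions of this paper}

Our first main result, Theorem \ref{thm:full}, states that $N$ passes during which no hyperplane is discarded divide the squared error by at least
\[
1+\frac{N^2}{2\kappa^2}.
\]
The bound does not involve $k$. The order is arbitrary and may change from pass to pass, and the algorithms have no parameter to tune. Theorem \ref{thm:lower} shows that no method which moves in the span of its residuals, in an order fixed in advance, needs fewer projections than the cyclic version, up to an absolute constant. We also obtain a rate without \eqref{eq:reg}, and show that the acceleration fails for convex cones.

Our second main result is that discarding the hyperplanes one at a time can be much worse than discarding them all at once. A window of the last $q$ hyperplanes gains a factor $\min\{q,\kappa^{2/3}\}$ in the settings of Corollary \ref{cor:window}, and Theorem \ref{thm:sharp} gives matching lower bounds. For four subspaces in cyclic order it may gain nothing (Theorem \ref{thm:fail}). The table gives the worst-case number of iterations per halving of the error, in the long run.

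\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
\hline
Memory & Setting & Iterations\\
\hline
all hyperplanes & cyclic order, $k\geq3$ & $\Theta(k\kappa)$\\
cleared every $q$ iterations & cyclic order, whole passes & $O(k^2\kappa^2/q+k\kappa)$\\
last $q$ hyperplanes & Algorithm \ref{alg:2}, $k=2$ & $\Theta(\kappa^2/q+\kappa^{4/3})$\\
last $q$ hyperplanes & uniformly random order & $O(k^2\kappa^2/q+(k\kappa)^{4/3})$\\
last $q$ hyperplanes & cyclic, $k=4$, $q=7,11,15,\dots$ & $\Theta(\kappa^2)$\\
\hline
\end{tabular}
\end{center}

\noindent The rows other than the third refer to Algorithm \ref{alg:1}. In the third row, the lower bound $\kappa^{4/3}$ uses a memory that initially holds hyperplanes exposed at other points. All our other lower bounds start from an empty memory.

\subsection{Notation}

The distance from $x$ to a set $C$ is $d(x,C)$. For self-adjoint operators, $A\preceq B$ means that $B-A$ is positive semidefinite. The constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

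\section{Algorithms}

We recall Algorithms 2.1 and 2.5 of \cite{Pan14}, in a form that lets us treat them together.

\begin{algorithm}\label{alg:1}
(Supporting hyperplanes) Take $x_0\in X$ and put $L:=\{1,\dots,k\}$. For $i=0,1,\dots$, do the following.

\textbf{Step 1:} Pick $l_i\in L$. Put $a_i:=x_i-P_{M_{l_i}}x_i$ and
\[
H_i:=\{x:\langle a_i,x_i-x\rangle=d(x_i,M_{l_i})^2\}.
\]

\textbf{Step 2:} Pick a finite set $J_i$ of indices with largest element $i$. Put $\tilde H_i:=\bigcap_{j\in J_i}H_j$ and $x_{i+1}:=P_{\tilde H_i}x_i$.
\end{algorithm}

\begin{algorithm}\label{alg:2}
(Supporting hyperplanes within $M_1$) Proceed as in Algorithm \ref{alg:1}, but with $x_0\in M_1$, $L:=\{2,\dots,k\}$ and $a_i:=x_i-P_{M_1}P_{M_{l_i}}x_i$.
\end{algorithm}

\begin{defn}
(Rounds and memory rules) A \emph{round}, or pass, is an interval of iterations in which every $l\in L$ is picked at least once. \emph{Full memory} is the rule $J_i=\{0,\dots,i\}$. \emph{Restarting} is the rule $J_i=\{q\lfloor i/q\rfloor,\dots,i\}$. The \emph{window of length $q$} is the rule $J_i=\{i-q+1,\dots,i\}$. The window has an \emph{empty start} if $H_j=X$ for $j<0$. It has a \emph{loaded start} if these $H_j$ were obtained by applying Step 1 to other admissible starting points.
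\end{defn}

From now on we translate so that $P_Mx_0=0$. The $M_l$ are then linear subspaces, and $\|x_i\|$ is the error. Define
\[
\begin{array}{lll}
Y:=M^\perp, & B_l:=(I-P_{M_l})|_Y & \text{for Algorithm \ref{alg:1}},\\
Y:=M_1\cap M^\perp,\quad & B_l:=P_{M_1}(I-P_{M_l})|_Y\quad & \text{for Algorithm \ref{alg:2}}.
\end{array}
\]
In both cases $B_l$ is a self-adjoint operator on $Y$ with
\[
0\preceq B_l\preceq I\quad\text{and}\quad\langle B_lx,x\rangle=d(x,M_l)^2\text{ for }x\in Y.
\]
By induction, $x_i\in Y$, $a_i=B_{l_i}x_i$ and $H_i=a_i^\perp$. The hyperplanes of a loaded start also pass through $0$ and have their normals in $Y$. Condition \eqref{eq:reg} implies
\begin{equation}\label{eq:R}
\|x\|\leq\kappa\max_{l\in L}d(x,M_l)\quad\text{for all }x\in Y.
\end{equation}
The converse holds for Algorithm \ref{alg:1}. For Algorithm \ref{alg:2}, comparing $x$ with $P_{M_1}x$ shows that \eqref{eq:R} implies \eqref{eq:reg} with the constant $2\kappa+1$.

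\begin{rem}\label{rem:real}
(Prescribing the operators) Any self-adjoint $B_2,\dots,B_k$ on a Hilbert space $Y$, with $0\preceq B_l\preceq I$ and trivial common kernel, occur in Algorithm \ref{alg:2}. Take $X=Y\oplus Y$, $M_1=Y\oplus\{0\}$ and $M_l=\ker W_l$, where $W_l(x,y):=B_l^{1/2}x+(I-B_l)^{1/2}y$. Since $W_lW_l^*=I$, we have $I-P_{M_l}=W_l^*W_l$, and the compression of this operator to $M_1$ is $B_l$.
\end{rem}

We write $s_i:=x_i-x_{i+1}$ for the steps.

\begin{lem}\label{lem:step}
(One iteration) For both algorithms and any choice of the $J_i$,
\[
\langle a_i,x_i\rangle=d(x_i,M_{l_i})^2\leq\|s_i\|^2=\|x_i\|^2-\|x_{i+1}\|^2.
\]
\end{lem}
\begin{proof}
The last equality holds because $\tilde H_i$ is a linear subspace. Since $B_l^2\preceq B_l$, we have $\|a_i\|^2\leq\langle a_i,x_i\rangle$. Since $x_{i+1}\perp a_i$, it follows that $\langle a_i,x_i\rangle=\langle a_i,s_i\rangle\leq\langle a_i,x_i\rangle^{1/2}\|s_i\|$.
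\end{proof}

\begin{rem}\label{rem:MAP}
(The unaccelerated rate) In cyclic order, Lemma \ref{lem:step} gives $d(x_m,M_l)\leq\sum_{i=m}^{m+k-1}\|s_i\|$ for all $l\in L$. So under \eqref{eq:R}, every choice of the $J_i$ satisfies
\[
\|x_{m+k}\|^2\leq\Big(1-\frac1{k\kappa^2}\Big)\|x_m\|^2.
\]
For the MAP this has the right order. Take $k$ lines through $0\in\R^2$, with $k$ even, that turn in equal increments through a small angle $\phi$ and back. Then $\kappa$ is about $2/\phi$, and a pass removes a fraction of about $4\phi^2/k$ of the squared error.
\end{rem}

\section{Convergence rates when the hyperplanes are kept}

We show that a sum of $N$ iterates is close to every $M_l$, with a bound that does not grow with $N$. Summing orthogonal residuals in order to prove acceleration goes back to Nemirovski \cite{Nem82}. The difficulty here is that each subspace is visited at its own iterates, so we also need the orthogonality of the steps to compare the different sums.

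\begin{prop}\label{prop:sum}
(Sums of iterates) Consider either algorithm. Suppose that $J_m\subset J_{m+1}\subset\dots\subset J_{n-1}$, and that $\{m,\dots,n-1\}$ is a disjoint union of $N$ rounds, which begin at $t_1<\dots<t_N$. Then
\begin{equation}\label{eq:gram}
\langle x_i,x_j\rangle=\|x_j\|^2\quad\text{for }m\leq i\leq j\leq n,
\end{equation}
and $S:=x_{t_1}+\dots+x_{t_N}$ satisfies
\begin{equation}\label{eq:sum}
d(S,M_l)^2\leq2\big(\|x_m\|^2-\|x_n\|^2\big)\quad\text{for }l=1,\dots,k.
\end{equation}
\end{prop}
\begin{proof}
\textbf{Step 1: Orthogonality.} For $m\leq i<j\leq n$ we have $x_j\in\tilde H_{j-1}\subset\tilde H_i$. Both $a_i$ and $s_i$ are orthogonal to $\tilde H_i$. Hence
\begin{equation}\label{eq:orth}
\langle a_i,x_j\rangle=\langle s_i,x_j\rangle=0\quad\text{for }m\leq i<j\leq n.
\end{equation}
This gives \eqref{eq:gram}, and shows that $s_m,\dots,s_{n-1}$ are pairwise orthogonal.

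\textbf{Step 2: The sum over visits to one subspace.} In Algorithm \ref{alg:2} we have $S\in M_1$, so we may assume $l\in L$. Choose an index $i_r$ in the $r$th round with $l_{i_r}=l$, and put $S':=\sum_rx_{i_r}$. For $r<r'$, \eqref{eq:orth} gives $\langle B_lx_{i_r},x_{i_{r'}}\rangle=\langle a_{i_r},x_{i_{r'}}\rangle=0$. As $B_l$ is self-adjoint, all cross terms of $\langle B_lS',S'\rangle$ vanish. By Lemma \ref{lem:step},
\[
d(S',M_l)^2=\sum_{r=1}^N\langle a_{i_r},x_{i_r}\rangle\leq\sum_{r=1}^N\|s_{i_r}\|^2.
\]

\textbf{Step 3: Comparison with $S$.} The difference $S-S'$ is a sum of distinct steps, so
\[
\|S-S'\|^2=\sum_{r=1}^N\sum_{i=t_r}^{i_r-1}\|s_i\|^2.
\]
No step occurs in both of the last two displays. Therefore
\[
d(S,M_l)^2\leq2\|S-S'\|^2+2d(S',M_l)^2\leq2\sum_{i=m}^{n-1}\|s_i\|^2,
\]
and the last sum equals $\|x_m\|^2-\|x_n\|^2$.
\end{proof}

\begin{thm}\label{thm:full}
(Acceleration in any order) Under \eqref{eq:R} and the assumptions of Proposition \ref{prop:sum},
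\[
\|x_n\|^2\leq\Big(1+\frac{N^2}{2\kappa^2}\Big)^{-1}\|x_m\|^2.
\]
In particular:
\begin{enumerate}
\item With full memory, any $\lceil\sqrt2\,\kappa\rceil$ consecutive rounds at least halve the squared error.
\item In cyclic order with restarting, where $q$ is a multiple of $|L|$, the error is halved every $O(k\kappa+k^2\kappa^2/q)$ iterations.
\end{enumerate}
\end{thm}
\begin{proof}
By \eqref{eq:gram}, $\langle S,x_n\rangle=N\|x_n\|^2$, so $\|S\|\geq N\|x_n\|$. Applying \eqref{eq:R} to $S$ and using \eqref{eq:sum} gives
\[
N^2\|x_n\|^2\leq2\kappa^2\big(\|x_m\|^2-\|x_n\|^2\big).
\]
This is the stated inequality, and (1) follows. For (2), let $q=N|L|$ and $N_0:=\lceil\sqrt2\,\kappa\rceil$. If $N\leq N_0$, then $O(\kappa^2/N^2)$ restart cycles halve the error, and they take $O(k^2\kappa^2/q)$ iterations. If $N>N_0$, then any $2N_0$ consecutive passes contain $N_0$ consecutive passes within one restart cycle.
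\end{proof}

When $M_1^\perp+\dots+M_k^\perp$ is not closed, no constant $\kappa$ exists. This sum is still dense in $M^\perp$, and we get a rate for starting points in it.

\begin{thm}
(A rate without regularity) Suppose that $x_0=v_1+\dots+v_k\neq0$ with $v_l\in M_l^\perp$, and put $V:=\sum_l\|v_l\|$. With full memory, the error $\varepsilon_N$ of either algorithm after $N$ rounds is at most $12V/N$.
\end{thm}
\begin{proof}
Form $S$ from the rounds $N+1,\dots,2N$. By \eqref{eq:gram} with $m=0$, we have $\langle x_0,x_i\rangle=\|x_i\|^2$ for all $i$. Together with \eqref{eq:sum}, this gives
\[
N\varepsilon_{2N}^2\leq\langle x_0,S\rangle\leq\sum_l\|v_l\|\,d(S,M_l)\leq\sqrt2\,V\varepsilon_N.
\]
So $b_N:=N\varepsilon_N/V$ satisfies $b_{2N}^2\leq4\sqrt2\,b_N$. Since $b_1\leq1$, we get $b_N\leq4\sqrt2$ when $N$ is a power of $2$. As $\varepsilon_N$ is nonincreasing, $b_N\leq8\sqrt2<12$ for all $N$.
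\end{proof}

For the MAP, two lines at an angle $N^{-1/2}$ show that no such bound can be better than order $V/\sqrt N$.

We now show that the $O(k\kappa)$ projections per halving in cyclic order cannot be improved. The proof adapts the classical chain example \cite{Nes04}. The idea of giving each link of the chain to sets that are not about to be visited is due to Woodworth and Srebro \cite{WS16}.

\begin{thm}\label{thm:lower}
(Optimality) Let $k\geq3$ and $\kappa>4$, and fix any sequence $l_0,l_1,\dots$ in $\{1,\dots,k\}$. There are closed linear subspaces of $\ell^2$ that satisfy \eqref{eq:reg} with $M=\{0\}$, and a point $x_0\neq0$, with the following property. Every sequence such that
\[
x_n\in x_0+\bspan\{x_i-P_{M_{l_i}}x_i:i<n\}\quad\text{for all }n
\]
satisfies $\|x_n\|\geq(1-4/\kappa)^{5n/k}\|x_0\|$.
\end{thm}
\begin{proof}
Let $e_0,e_1,\dots$ be the standard basis, and put $e_{-1}:=0$, $\rho:=1-4/\kappa$ and $h:=\lfloor k/3\rfloor\geq k/5$. Let $r_j:=e_j-\rho e_{j-1}$ and $x_0:=\sum_j\rho^je_j$. Then $r_j\perp x_0$ for $j\geq1$.

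Starting from $T_{-1}:=\emptyset$, choose sets $T_j\subset\{1,\dots,k\}$ of size $h$ that are disjoint from $T_{j-1}$ and from $\{l_i:jh\leq i<(j+1)h\}$. Let $M_l:=\{r_j:l\in T_j\}^\perp$. The vectors defining one $M_l$ have nonadjacent indices, so they are orthogonal. Hence
\[
\sum_{l=1}^kd(x,M_l)^2=h\sum_{j\geq0}\frac{\langle r_j,x\rangle^2}{\|r_j\|^2}\geq\frac h2(1-\rho)^2\|x\|^2\geq\frac k{\kappa^2}\|x\|^2.
\]
This gives $M=\{0\}$ and \eqref{eq:reg}.

Let $U_j:=\bspan\{e_0,\dots,e_{j-1}\}$. We claim that the $i$th residual lies in $U_j$, where $j=\lfloor i/h\rfloor$. By induction $x_i\in x_0+U_j$, so $x_i\perp r_m$ for all $m>j$. Since $l_i\notin T_j$, the residual is a combination of $r_0,\dots,r_{j-1}$, which proves the claim. Thus $x_n\in x_0+U_j$ with $j=\lfloor n/h\rfloor\leq5n/k$, and $\|x_n\|\geq\rho^j\|x_0\|$.
\end{proof}

The algorithms of \cite{Pan14} specialize a strategy for convex sets, in which supporting halfspaces are stored. Theorem \ref{thm:full} does not extend to that setting.

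\begin{example}
(No acceleration for a cone) Let $u,e_0,\dots,e_{p-1}$ be an orthonormal basis of $\R^{p+1}$. Put $e_{-1}:=0$, $r_j:=2u+e_j-\frac12e_{j-1}$, and
\[
C_1:=u^\perp,\qquad C_2:=\{x:\langle r_j,x\rangle\leq0\text{ for }0\leq j<p\},\qquad C:=C_1\cap C_2.
\]
The map $R:C_1\to\R^p$ given by $Rx=(\langle r_j,x\rangle)_j$ has $\|R^{-1}\|\leq2$. For $x\in C_1$ the point $x-R^{-1}(Rx)_+$ lies in $C$. Since $\|r_j\|^2\leq21/4$, we get $d(x,C)\leq\kappa\,d(x,C_2)$ on $C_1$, with $\kappa=5\sqrt p$.

The analogue of Algorithm \ref{alg:2} with full memory projects onto the intersection of $C_1$ with all supporting halfspaces of $C_2$ found so far. We check that it generates $x_n=e_n+\dots+e_{p-1}$. We have $\langle r_n,x_n\rangle=1$, while for $j\neq n$,
\[
\langle r_j,x_n\rangle\leq\tfrac12<\tfrac23\leq\langle r_j,r_n\rangle/\|r_n\|^2.
\]
So $P_{C_2}x_n=x_n-r_n/\|r_n\|^2$, and the new halfspace is $\{\langle r_n,\cdot\rangle\leq0\}$. The point $x_{n+1}$ is orthogonal to $u,r_0,\dots,r_n$, and $x_n-x_{n+1}\in\sum_{j\leq n}2^{j-n}r_j+\R u$. So $x_{n+1}$ is the next iterate. Points of $C$ have nonpositive coordinates, so $d(x_n,C)^2=p-n$. Halving the squared error takes at least $\kappa^2/50$ iterations.
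\end{example}

\section{Performance of a sliding window}

We turn to the rule used in the experiments of \cite{Pan14}. Within a window, the first relation in \eqref{eq:orth} survives, but the second does not. The steps may then line up, and the iterate may turn through a large angle while losing little of its norm. Pang noticed this slow rotation as an obstacle to convergence proofs \cite[Example 3.14]{Pan14}. We shall see that it determines the rate. Define
\[
\tau(q,\chi):=\min\{q\chi^{-2},\chi^{-4/3}\}.
\]

\subsection{An upper bound}

Let $l_0,l_1,\dots$ be independent and identically distributed in $L$, and put $A:=\E B_{l_0}$. Suppose that
\begin{equation}\label{eq:munu}
A\succeq\mu I\quad\text{and}\quad\E[B_{l_0}A^{-1}B_{l_0}]\preceq\nu A,\qquad\text{where }0<\mu\leq1\leq\nu.
\end{equation}
These constants, and the norm given by $A^{-1}$ in the next proof, come from the analysis of momentum methods in \cite{GHRS18}. The algorithms considered here do not use them.

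\begin{thm}\label{thm:window}
(Rate of a window) Assume \eqref{eq:munu} and put $\chi:=\sqrt{\nu/\mu}$. For either algorithm with a window of length $q$, and for any fixed empty or loaded start,
\[
\E\|x_n\|^2\leq\tfrac{10}9\,e^{-n\tau(q,\chi)/20}\|x_0\|^2\quad\text{for all }n\geq0.
\]
\end{thm}
\begin{proof}
Put $\sigma_i:=\E\|x_i\|^2$ and $N:=\min\{q,\lfloor\chi^{2/3}\rfloor\}$, and fix $m\geq0$. All indices below range over $m,\dots,m+N-1$. Let
\[
S:=\sum_ix_i\quad\text{and}\quad D:=\sigma_m-\sigma_{m+N}=\sum_i\E\|s_i\|^2.
\]

\textbf{Step 1: The sum $S$ is small.} Give random vectors in $Y$ the inner product $\E\langle A^{-1}u,v\rangle$, with norm $\|\cdot\|_*$. Given $l_0,\dots,l_{j-1}$, the point $x_j$ and the $a_i$ with $i<j$ are known, and $a_j$ has conditional mean $Ax_j$. For $i<j$ we have $i\in J_{j-1}$, and so
\[
\E\langle A^{-1}a_j,a_i\rangle=\E\langle x_j,a_i\rangle=0.
\]
Thus the $a_i$ are pairwise orthogonal in this inner product. The vectors $b_i:=a_i-Ax_i$ are martingale differences. So they are also pairwise orthogonal, and $\|b_i\|_*\leq\|a_i\|_*$. By \eqref{eq:munu} and Lemma \ref{lem:step},
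\[
\|a_i\|_*^2\leq\nu\,\E\langle Ax_i,x_i\rangle=\nu\,\E\langle a_i,x_i\rangle\leq\nu\,\E\|s_i\|^2.
\]
Since $AS=\sum_ia_i-\sum_ib_i$, we obtain $\mu\,\E\|S\|^2\leq\|AS\|_*^2\leq4\nu D$.

\textbf{Step 2: The sum $S$ is close to $Nx_{m+N}$.} We have $S-Nx_{m+N}=\sum_i(i-m+1)s_i$. By the Cauchy--Schwarz inequality, the mean square of this vector is at most $N^3D$. With Step 1, this gives
\[
N\sqrt{\sigma_{m+N}}\leq(2\chi+N^{3/2})\sqrt D\leq3\chi\sqrt D.
\]

\textbf{Step 3: Iteration.} We have shown that $\sigma_{m+N}\leq\sigma_m/(1+t)$, where $t:=N^2/(9\chi^2)\leq1/9$. Since $\log(1+t)\geq9t/10$ and $\sigma_i$ is nonincreasing,
\[
\sigma_n\leq(1+t)^{1-n/N}\sigma_0\leq\tfrac{10}9\exp\Big(-\frac{nN}{10\chi^2}\Big)\sigma_0.
\]
Finally, $N\geq\frac12\min\{q,\chi^{2/3}\}$.
\end{proof}

\begin{cor}\label{cor:window}
(Two subspaces, or a random order) Assume \eqref{eq:R}.
\begin{enumerate}
\item For Algorithm \ref{alg:2} with $k=2$, the bound of Theorem \ref{thm:window} holds with $\chi=\kappa$ and without the expectation.
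\item For either algorithm with $l_i$ uniform in $L$, it holds with $\chi=k\kappa$.
\end{enumerate}
\end{cor}
\begin{proof}
In (1), $L=\{2\}$ and $A=B_2$, so we can take $\mu=\kappa^{-2}$ and $\nu=1$. In (2), we can take $\mu=1/(k\kappa^2)$. Moreover $B_l\preceq kA$ implies $B_l^{1/2}A^{-1}B_l^{1/2}\preceq kI$, and hence $B_lA^{-1}B_l\preceq kB_l$. So we can take $\nu=k$.
\end{proof}

\subsection{Sharpness of the upper bound}

Our slow examples are periodic up to scaling. They all come from the following lemma.

\begin{lem}\label{lem:per}
(Periodic orbits) Consider a window of length $q$, and let $\dim Y=q+1$. Let $z_0,\dots,z_q$ and $r_0,\dots,r_q$ be dual bases of $Y$, with indices read modulo $q+1$, such that
\[
c_i:=\frac{|\langle z_i,z_{i+1}\rangle|}{\|z_i\|\,\|z_{i+1}\|}>0\quad\text{for all }i.
\]
Suppose that $B_{l_i}z_i$ is a nonzero multiple of $r_i$ for all $i\geq m$, that $x_m$ is a nonzero multiple of $z_m$, and that $H_j=r_j^\perp$ for $m-q<j<m$. Then for all $i\geq m$, $x_i$ is a nonzero multiple of $z_i$ and $\|x_{i+1}\|=c_i\|x_i\|$.
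\end{lem}
\begin{proof}
We use induction. If $x_i$ is a nonzero multiple of $z_i$, then $H_i=r_i^\perp$. The window now holds all the $r_j$ except $r_{i+1}$, so $Y\cap\tilde H_i=\R z_{i+1}$. Since $x_{i+1}\in Y$, it is the projection of $x_i$ onto this line.
\end{proof}

\begin{thm}\label{thm:sharp}
(Both terms of $\tau$ are needed) Let $q\geq1$ and $\kappa\geq4$, and put $\tau:=\tau(q,\kappa)$, so that $6\tau<1$. Algorithm \ref{alg:2} with a window of length $q$ has finite dimensional instances of each of the following kinds, with $x_0\neq0$.
\begin{enumerate}
\item If $\kappa\geq2(q+1)$: two subspaces satisfying \eqref{eq:R} and an empty start, with
\[
\|x_{j(q+1)}\|=\big(1-4q(q+1)/\kappa^2\big)^j\|x_0\|\quad\text{for all }j\geq0.
\]
\item Two subspaces satisfying \eqref{eq:R} and a loaded start, with
\[
\|x_n\|\geq(1-6\tau)^n\|x_0\|\quad\text{for all }n\geq0.
\]
\item A random order satisfying \eqref{eq:munu} with $\chi=2\kappa$ and an empty start, with
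\[
\liminf_{n\to\infty}(\E\|x_n\|^2)^{1/n}\geq(1-6\tau)^3.
\]
\end{enumerate}
\end{thm}
\begin{proof}
Let $p:=q+1$ and $Y:=\R^p$, with standard basis $e_0,\dots,e_q$. By Remark \ref{rem:real}, it is enough to specify the $B_l$.

\textbf{Step 1: Proof of (1).} Define $K\geq1$ by $4p(K^2+q)=\kappa^2$. Let $z_j:=e_j+\dots+e_{q-1}+Ke_q$. The dual basis consists of $r_0=e_0$, $r_j=e_j-e_{j-1}$ for $0<j<q$, and $r_q=e_q/K-e_{q-1}$. Put $B_2:=\frac14\sum_jr_jr_j^T$. Then $B_2\preceq I$ and $B_2z_j=r_j/4$. The inverse $B_2^{-1}=4\sum_jz_jz_j^T$ has trace at most $\kappa^2$, so \eqref{eq:R} holds.

Starting from $x_0=z_0$, the first $q$ iterations give $H_j=r_j^\perp$ and $x_{j+1}=z_{j+1}$. Lemma \ref{lem:per} then applies with $m=q$. We have $c_j=\|z_{j+1}\|/\|z_j\|$ for $j<q$, and $c_q=\|z_q\|/\|z_0\|$. The product of these numbers is $K^2/(K^2+q)=1-4qp/\kappa^2$.

\textbf{Step 2: Proof of (2).} Put $F:=\lfloor p\kappa^{-2/3}/4\rfloor$ and $w:=(2F+1)/p\leq1$. The matrix
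\[
\Pi_{ij}:=\frac1p\sum_{f=-F}^F\cos\frac{2\pi f(i-j)}p
\]
is the orthogonal projection onto the $2F+1$ lowest discrete Fourier modes. Define
\[
G:=I+(\kappa^2-1)\Pi,\qquad B_2:=G^{-1},\qquad z_j:=G^{1/2}e_j,\qquad r_j:=G^{-1/2}e_j.
\]
Then $\kappa^{-2}I\preceq B_2\preceq I$, the two bases are dual, and $B_2z_j=r_j$. For all $j$ modulo $p$,
\[
\|z_j\|^2=1+(\kappa^2-1)w\geq\kappa^2w,\qquad\|z_j-z_{j+1}\|^2\leq2+\kappa^2w\Big(\frac{2\pi F}p\Big)^2.
\]
Since the $z_j$ have equal norms,
\[
1-c_j\leq\frac{\|z_j-z_{j+1}\|^2}{2\|z_j\|^2}\leq\frac1{\kappa^2w}+\frac{2\pi^2F^2}{p^2}.
\]
If $F=0$, then $p\leq\min\{2q,4\kappa^{2/3}\}$, and the right side is $p/\kappa^2\leq4\tau$. If $F\geq1$, then $q\geq p/2\geq2\kappa^{2/3}$, so $\tau=\kappa^{-4/3}$. As $w\geq\kappa^{-2/3}/4$, the right side is then at most $(4+\pi^2/8)\tau$. In both cases $c_j\geq1-6\tau$. Take $x_0=z_0$, let $H_j$ be the hyperplane exposed at $z_j$ for $-q<j<0$, and apply Lemma \ref{lem:per}.

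\textbf{Step 3: Proof of (3).} Keep the data of Step 2. For $0\leq j<q$, let $B_{3+j}$ be the orthogonal projection onto $\R r_j$. Pick $B_2$ with probability $1-\epsilon$, and each other operator with probability $\epsilon/q$. As $\epsilon\to0$, both $A$ and $\E[B_{l_0}A^{-1}B_{l_0}]$ tend to $B_2$. So we can fix $\epsilon\in(0,6\tau]$ such that \eqref{eq:munu} holds with $\mu=1/(2\kappa^2)$ and $\nu=2$.

Let $u_0,\dots,u_q$ be the Gram--Schmidt orthonormalization of $r_0,\dots,r_q$, and let $x_0:=\sum_ju_j$. Consider the event that $l_j=3+j$ for $j<q$ and $l_j=2$ for $q\leq j<n$. On this event, $H_j=r_j^\perp$ and $x_{j+1}=u_{j+1}+\dots+u_q$ for $j<q$. In particular $x_q=u_q$ is a multiple of $z_q$, and Lemma \ref{lem:per} describes the iterates up to $x_n$. Hence
\[
\E\|x_n\|^2\geq(\epsilon/q)^q\big[(1-\epsilon)(1-6\tau)^2\big]^{n-q}.\qedhere
\]
\end{proof}

\begin{rem}
(Windows of gradients) After the substitution $x=B_2^{1/2}y$, Algorithm \ref{alg:2} with $k=2$ minimizes $\frac12\langle B_2y,y\rangle$ exactly along the span of the last $q$ gradients. So for quadratics with condition number $\mathcal K$, this method needs $\Theta(\mathcal K/q+\mathcal K^{2/3})$ iterations per halving, in the worst case over its $q$ starting points.
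\end{rem}

\subsection{Failure in cyclic order}

The random order in Corollary \ref{cor:window}(2) cannot be replaced by the cyclic one. In the next example the window is as slow as Remark \ref{rem:MAP} permits, up to a constant that does not depend on $q$.

\begin{thm}\label{thm:fail}
(A window that gains nothing) Let $q\geq7$ with $q\equiv3\pmod4$, and let $\kappa\geq20$. There are four linear subspaces of a Euclidean space of dimension $q+1$ that satisfy \eqref{eq:reg} with $M=\{0\}$, and a point $x_0$, with the following property. Algorithm \ref{alg:1} in cyclic order, with a window of length $q$ and an empty start, has $x_q\neq0$ and
\[
\|x_{i+1}\|^2\geq\big(1-225/\kappa^2\big)\|x_i\|^2\quad\text{for all }i\geq q.
\]
\end{thm}
\begin{proof}
Congruences are modulo $4$. Put $\theta:=5/\kappa\leq1/4$ and $\eta:=\frac12\cdot4^{2-q}$. Write points of $\R^{q+1}$ as $x=(x(0),\dots,x(q))$, and read coordinates with negative indices as $0$. We use the norm $\|x\|^2=\sum_i\xi_i^2$, where
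\[
\xi_i:=4^{-i}x(i)\text{ for }i\leq q-2,\qquad\xi_{q-1}:=x(q-1),\qquad\xi_q:=x(q)/\theta.
\]

\textbf{Step 1: The subspaces.} Define the linear functionals
\begin{align*}
f_m(x)&:=x(m)+x(m-1)+x(m-2)+x(m-3)\qquad(0\leq m\leq q-2),\\
f_{q-1}(x)&:=x(q-1)-x(q-2)-\eta x(q-3)+x(q-4),\\
f_q(x)&:=x(q)+x(q-1)-2x(q-2)-2(1+\eta)x(q-3),\\
g_0(x)&:=x(q)+x(q-1)+2\eta x(q-2)=\theta\xi_q+\xi_{q-1}+\xi_{q-2},\\
g_1(x)&:=x(q)-x(q-1)=\theta\xi_q-\xi_{q-1},
\end{align*}
and put $g_2=g_3:=0$. For $c\in\{0,1,2,3\}$, let
\[
M_{c+1}:=\{x:g_c(x)=0\text{ and }f_m(x)=0\text{ for all }m\equiv c\}.
\]
Iteration $i$ uses $M_{c+1}$ with $c\equiv i$. The functional $f_m$ involves only the coordinates $m-3,\dots,m$. The largest indices congruent to $0$ and $1$ are $q-3$ and $q-2$. So the functionals defining any one subspace have disjoint supports, and their normals are orthogonal. Consequently, if $x$ satisfies all the equations of $M_{c+1}$ except $f_m=0$, then its residual is a nonzero multiple of the normal $r_m$ of $f_m$.

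\textbf{Step 2: Regularity.} Let $\delta:=\max_ld(x,M_l)$ and $\xi':=(\xi_0,\dots,\xi_{q-2})$. For $m\leq q-2$, the functional
\[
4^{-m}f_m(x)=\xi_m+\xi_{m-1}/4+\xi_{m-2}/16+\xi_{m-3}/64
\]
has squared norm at most $16/15$. The triangle inequality, and Bessel's inequality in each of the four classes, give
\[
\tfrac49\|\xi'\|^2\leq\sum_{m\leq q-2}\big(4^{-m}f_m(x)\big)^2\leq\tfrac{64}{15}\delta^2.
\]
So $\|\xi'\|\leq4\delta$. Also $|g_0(x)|\leq2\delta$ and $|g_1(x)|\leq2\delta$. Adding and subtracting $g_0$ and $g_1$ gives $\theta|\xi_q|\leq4\delta$ and $|\xi_{q-1}|\leq4\delta$. Hence $\|x\|^2\leq16(2+\theta^{-2})\delta^2\leq\kappa^2\delta^2$.

\textbf{Step 3: The first $q$ iterations.} Let $x_0(i):=(-1)^i$ for $i\leq q-2$, and $x_0(q-1)=x_0(q):=\eta$. Then $f_3,\dots,f_q$, $g_0$ and $g_1$ vanish at $x_0$. We claim that for $j\leq q$, the iterate $x_j$ is $x_0$ with the coordinates $0,\dots,j-1$ set to zero.

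Suppose this holds for some $j<q$, and let $c\equiv j$. Then $f_j(x_j)=x_0(j)\neq0$, and $f_m(x_j)=0$ for $m<j$. The functionals $g_c$ and $f_m$ with $m\geq j+4$ involve only coordinates beyond $j$, so they vanish at $x_j$ too. By Step 1, $H_j=r_j^\perp$. The window holds $H_0,\dots,H_j$, and their intersection is $\{x:x(0)=\dots=x(j)=0\}$. This proves the claim for $j+1$.

\textbf{Step 4: The dual basis.} Let $z_j$ be defined by $f_m(z_j)=\delta_{jm}$. For $i,j\leq q-2$, the entry $z_j(i)$ is $1$ if $i\geq j$ and $i\equiv j$, is $-1$ if $i\geq j$ and $i\equiv j+1$, and is $0$ otherwise. Solving for the last two coordinates gives the following table, in whose first four rows $j\leq q-2$.
\[
\begin{array}{c|ccccc}
 & z_j(q-4) & z_j(q-3) & z_j(q-2) & z_j(q-1) & z_j(q)\\
\hline
j\equiv0 & 0 & 1 & -1 & \eta-1 & \eta+1\\
j\equiv1 & 0 & 0 & 1 & 1 & 1\\
j\equiv2 & -1 & 0 & 0 & 1 & -1\\
j\equiv3 & 1 & -1 & 0 & -1-\eta & -1-\eta\\
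j=q-1 & 0 & 0 & 0 & 1 & -1\\
j=q & 0 & 0 & 0 & 0 & 1
\end{array}
\]
The earlier coordinates of $z_{q-1}$ and $z_q$ vanish. The table shows that $g_c(z_j)=0$ whenever $j\equiv c$. By Step 1, $B_{c+1}z_j$ is then a nonzero multiple of $r_j$.

For every $j$ we have $|z_j(i)|\leq1$ for $i\leq q-2$, and $|z_j(q)|\geq\max\{1,|z_j(q-1)|\}$. So the angle between $\R z_j$ and the last coordinate axis has tangent at most $\theta\sqrt{16/15+1}\leq3\theta/2$. Any two of these lines therefore make an angle of at most $3\theta$, and $c_j^2\geq1-9\theta^2>0$. By Step 3, $x_q=\eta z_q$. Since $4$ divides $q+1$, Lemma \ref{lem:per} applies with $m=q$.
\end{proof}

By adding $X$ as a first subspace, one gets the same conclusion for Algorithm \ref{alg:2} with $k=5$.

\begin{rem}
(Repairing the window) On the same example, restarting every $q+1$ iterations halves the error in $O(\kappa+\kappa^2/q)$ iterations, by Theorem \ref{thm:full}. There is also a repair without restarts. The hyperplane through $x_{j+1}$ with normal $s_j$ contains $M$. If these hyperplanes are added to the window for $i-q<j<i$, then \eqref{eq:orth} holds whenever $n-m\leq q$. Proposition \ref{prop:sum} uses only \eqref{eq:orth} and Lemma \ref{lem:step}, so the inequality of Theorem \ref{thm:full} holds on all such intervals.
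\end{rem}

\section{Conclusion}

Supporting hyperplanes accelerate cyclic projections onto any number of affine subspaces to the optimal rate, and the same bound per pass holds in every order. With a memory of size $q$, restarting gains a factor proportional to $q$ until that rate is reached. A sliding window can instead stall at $\kappa^{4/3}$ iterations per halving, or even at $\kappa^2$.

Two questions on the window remain open. We do not know whether Algorithm \ref{alg:2} with exactly two subspaces and an empty start can be as slow as $\kappa^{4/3}$ when $q$ is much larger than $\kappa^{2/3}$. We also have not determined the rate of Algorithm \ref{alg:1} with a window on two or three subspaces in cyclic order.

\end{document}
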